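# Online Scheduling on an Energy Harvesting Gaussian Broadcast Channel: With a Fixed Factor of Extra Energy, the Worst-Case Competitive Ratio Is Logarithmic in the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with an unlimited battery sends packets to $K$ receivers over a static Gaussian broadcast channel. Neither the energy arrivals nor the data arrivals are known in advance, and the objective is the completion time. No online policy has a finite competitive ratio on all inputs, so the policy is allowed $a>1$ times the harvested energy. For fixed $a$ and $K\to\infty$, the optimal competitive ratio, in the worst case over channel gains, is shown to be
$$\frac{\ln K+\ln\ln K-1}{\mathsf C(a)}+o(1),$$
where $\mathsf C(a)$ is the positive root of $e^x-1=ax$. A deterministic algorithm, LogCap, attains this value, and randomization does not improve it. For every fixed ratio $c>1$, the worst-case energy factor needed is $\Theta(K^{1/c}(\ln K)^{1/c-1})$. On a given channel, the ratio is governed to leading order by an effective number of users that counts distinct scales of gain. With a fixed number $M$ of transmit antennas and multi-antenna receivers, the worst-case ratio is $M$ times the value above, up to an additive constant.

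## I. Introduction

Energy-efficient packet scheduling rests on the fact that slower transmission costs less energy per bit [1]. When energy is harvested over time, the basic question is how soon a given set of packets can be delivered. With all arrivals known beforehand, this question was answered for a single link in [2], and for the broadcast channel (BC) with an initial pool of data in [3], [4]. Erkal, Ozcelik and Uysal-Biyikoglu [5] treated the two-user BC on which both data and energy arrive over time. They offer the offline solution as a benchmark and leave online problems open. In [3], the online formulation is singled out as the main challenge.

The online completion time results we know of assume that the total amount of data is given. Vaze [6] obtained 2-competitive policies for a single link and for a two-user multiple access channel. Zheng, Zhou and Niu [7] showed that 2 is optimal on a single link. Rezaee, Mirmohseni and Aref [8] extended this to data that arrives over time. When the total is known, the number of receivers is no obstacle: the sender can wait until the offline optimum would have finished and then replay it.

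The situation changes when the sender cannot tell whether the current packet is the last. It must hurry in case nothing follows, and it must save energy in case something does. Bunde [9] raised this difficulty as an open problem for a processor with an energy budget. Deshmukh and Vaze [10] showed that, for energy minimization with a deadline, an unknown number of packets makes the competitive ratio unbounded. The same happens for completion time (Lemma 1). We therefore use resource augmentation [11] and give the online sender $a$ times the energy, which amounts to a link advantage of $10\log_{10}a$ dB.

This paper determines the resulting tradeoff for the problem of [5] as the number of users grows. Gains are static and the battery is unlimited. The contributions are as follows.

1. For fixed $a>1$, the worst-case competitive ratio on $K$-user channels is found up to an additive $o(1)$. It grows as $\ln K/\mathsf C(a)$ (Theorem 1).
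2. On each individual channel, the same formula holds up to a lower-order term, with $K$ replaced by an effective number of users $D$ (Theorem 2). Since $D$ is at most one plus the logarithm of the spread of the gains, large ratios require very widely spread gains.
3. For every fixed ratio $c>1$, the worst-case energy factor is found up to a constant depending on $c$ (Theorem 3).
4. With $M$ transmit antennas and multi-antenna receivers, the worst-case ratio is found to within $M-1+o(1)$ (Theorem 4).
5. Without extra energy, the formula of Theorem 1 holds up to an additive constant on inputs whose energy is at least $a$ times the Shannon minimum for their data (Corollary 2).

Section II states the problem. Section III introduces a class of superposition policies and bounds their backlog. Section IV gives a lower bound for all policies. Section V describes LogCap and proves the theorems, and Section VI evaluates its guarantee on an example.

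## II. System Model

Consider a complex AWGN BC of unit bandwidth, with data measured in nats. Let $N_k$ be the noise power of user $k$ divided by its channel gain, where $0<N_1\le\dots\le N_K$. Thus user 1 is the strongest. Put $N_0=0$ and $\Delta_k=N_k-N_{k-1}$. For a rate vector $r$, write $R_k=\sum_{j\ge k}r_j$. The least power that supports $r$, attained by superposition coding, is
$$P(r)=\sum_{k=1}^K\Delta_k\,(e^{R_k}-1). \tag{1}$$
We call this the *scalar* channel. Its *effective number of users* is
$$D=\sum_{k=1}^K\frac{\Delta_k}{N_k}\le\min\Big\{K,\ 1+\ln\frac{N_K}{N_1}\Big\}. \tag{2}$$
The inequality uses $\Delta_k/N_k\le\ln(N_k/N_{k-1})$ for $k\ge2$.

We write $v^+=\max\{v,0\}$ and $\ln^+v=\ln\max\{v,1\}$, and define
$$\gamma(x)=\frac{e^x-1}{x}=\int_0^1e^{xu}\,du,\qquad \phi(x)=e^x-1-x,\qquad \mathsf C=\gamma^{-1}.$$
On $[0,\infty)$, both $\gamma$ and $\phi$ are increasing and convex, with $\gamma'\ge\gamma/2$ and $\phi'\ge\phi$. The number $\mathsf C(a)$ is the spectral efficiency attainable when the energy per bit is $a$ times the Shannon minimum [12].

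An *input* consists of a nonempty finite set of packets and a sequence of harvests, finitely many in any bounded interval. Let $E(t)$ be the energy, and $B_k(t)$ the data for user $k$, that arrive in $[0,t]$. The *Shannon energy* of the arrived data and the *surplus* are
$$L(t)=\sum_kN_kB_k(t),\qquad U(t)=E(t)-L(t).$$
Since $\sum_k\Delta_kR_k=\sum_kN_kr_k$, equation (1) can be written as
$$P(r)=\sum_kN_kr_k+\sum_k\Delta_k\,\phi(R_k). \tag{3}$$

A *schedule* is a measurable rate function $r(t)\ge0$ that respects data causality, that is, $\int_0^tr_k\le B_k(t)$ for all $k$ and $t$. It is *feasible* if also $\int_0^tP(r)\le E(t)$ for all $t$. Let $T^{\rm opt}$ be the infimum of the times by which a feasible schedule can deliver all the data. Only inputs with $T^{\rm opt}<\infty$ are considered.

An *online policy* chooses $r(t)$ from the channel parameters, the arrivals in $[0,t]$, and possibly a random seed that is independent of the input. Denote its completion time by $T^{\rm on}$.

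**Problem 1. Online Transmission Time Minimization on an Energy Harvesting BC:** Given $a$, minimize $c$ over online policies such that, on every input,
$$\int_0^tP(r(s))\,ds\le aE(t)\ \text{ for all } t \text{ almost surely},\qquad \mathbb E\,T^{\rm on}\le c\,T^{\rm opt}.$$

Such a policy is said to have *energy factor* $a$ and to be *$c$-competitive*. For a channel $\mathcal H$, let $\rho(\mathcal H,a)$ be the infimum of $c$. Let $\rho(K,a)$ be its supremum over scalar $K$-user channels. Likewise, let $\alpha(K,c)$ be the supremum, over these channels, of the infimum of the energy factors that permit ratio $c$. All our upper bounds use deterministic policies, and all our lower bounds allow randomized ones. We abbreviate
$$\Lambda(n)=\frac{\ln(n\ln n)-1}{\mathsf C(a)}.$$

We also consider a sender with $M$ antennas. User $k$ then has a nonzero channel matrix $H_k$ with $M$ columns, and white noise of unit variance. By [13], [14], a rate vector $r$ is achievable with power $P$ if and only if there are matrices $\Sigma_k\succeq0$ with $\sum_k\operatorname{tr}\Sigma_k\le P$ and
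$$\sum_{k\in S}r_k\le\ln\det\Big(I+\sum_{k\in S}H_k^\dagger\Sigma_kH_k\Big)\quad\text{for all } S\subseteq\{1,\dots,K\}. \tag{4}$$
Problem 1 is posed with the least such power in place of (1). Let $\rho_M(K,a)$ be the supremum of $\rho(\mathcal H,a)$ over these channels, with any numbers of receive antennas.

The first lemma explains why we take $a>1$.

**Lemma 1.** *On every scalar channel, $\rho(\mathcal H,1)=\infty$.*

*Proof.* Let one unit of energy and a packet of Shannon energy $1/2$ arrive at time 0. A policy with a finite ratio delivers the packet almost surely, and by (3) it spends more than $1/2$. Hence there are $s$ and $\epsilon\in(0,1/2)$ such that, with positive probability, it finishes before $s$ having spent more than $1/2+\epsilon$. Now add a packet of Shannon energy $1/2-\epsilon$ at time $s$. Slow transmission shows that $T^{\rm opt}<\infty$, but with positive probability the policy never finishes. ∎

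## III. Structure of Cap Policies

Let $\bar R_1(t)\ge\dots\ge\bar R_K(t)\ge0$ be locally integrable functions determined by the arrivals in $[0,t]$. We call them *caps*. A user is *backlogged* if it has data waiting.

**Definition 1.** The *cap policy* gives each backlogged user $k$ the rate $\bar R_k-\bar R_{k'}$, where $k'$ is the smallest backlogged index above $k$. If there is no such index, the rate is $\bar R_k$. All other users get rate zero.

Between arrivals the set of backlogged users can only shrink, so this defines a schedule. It satisfies $R_k\le\bar R_k$ for every $k$, with equality when $k$ is backlogged. Let $Q_k(t)$ be its total backlog for users $k,\dots,K$.

**Lemma 2.** *Let $r^*$ be any schedule that delivers all the data by time $T$. Then, for every $k$,*
$$Q_k(T)\le\int_0^T\max_{j\ge k}\big(R_j^*(t)-\bar R_j(t)\big)^+dt. \tag{5}$$
*Moreover, the cap policy finishes by time $cT$ provided that*
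$$Q_k(T)\le\int_T^{cT}\bar R_k(t)\,dt\quad\text{for every } k. \tag{6}$$

*Proof.* Put $X_k(t)=\int_0^t(R_k^*-R_k)$ and $X_{K+1}=0$. The continuous function $X_k-X_{k+1}$ is the backlog of user $k$ under the cap policy minus its backlog under $r^*$. Given $t$, let $s$ be the last time in $[0,t]$ at which this difference is nonpositive. User $k$ is backlogged on $(s,t]$, so
$$X_k(t)\le X_{k+1}(s)+\int_s^t(R_k^*-\bar R_k).$$
Downward induction on $k$ gives $X_k(t)\le\int_0^t\max_{j\ge k}(R_j^*-\bar R_j)^+$. Since $X_k(T)=Q_k(T)$, this proves (5).

No data arrives after $T$. If user $k$ were backlogged at $cT$, it would be backlogged throughout $[T,cT]$. Then $0<Q_k(cT)=Q_k(T)-\int_T^{cT}\bar R_k$, contrary to (6). ∎

## IV. A Lower Bound for All Online Policies

We use the standard device of testing a policy against every prefix of one input, as is done for speed scaling in [15]. Our input addresses ever longer packets to ever stronger users, and all its packets have the same Shannon energy. An offline sender hurries only on the last packet. An online sender has to hurry on all of them.

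Fix $a>1$, integers $n,M\ge1$, and $\eta>0$. Put
$$x_0=\mathsf C\big(a\,\gamma(\eta)(1+1/n)\big),\qquad\text{and assume}\qquad \frac1{x_0}+\frac2{x_0^2}\le\frac1\eta. \tag{7}$$
Suppose that the channel contains $n$ users with the $M\times M$ matrices
$$\nu_j^{-1/2}\operatorname{diag}(1,e^{-x_0/2},\dots,e^{-x_0/2}),\qquad \nu_j\ge(1+\eta^{-2})\,\nu_{j+1}. \tag{8}$$
For $M=1$, these are simply scalar users with noise levels $\nu_1>\dots>\nu_n$.

By water-filling, sending at rate $r$ to the $j$th of these users alone takes power $\nu_jp(r)$, where
$$p(r)=\begin{cases}e^r-1,& r\le x_0,\\ e^{x_0}-1+Me^{x_0}\big(e^{(r-x_0)/M}-1\big),& r\ge x_0.\end{cases}$$
Serving other users at the same time cannot lower this power. The function $p$ is convex and differentiable, and $p(r)\le e^r-1$. For $i\ge2$, let $\xi_i$ be the positive root of $p(r)=ir$. Then $\xi_i\ge\mathsf C(i)>1$.

**Lemma 3.** *On such a channel, every $c$-competitive policy with energy factor $a$ satisfies*
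$$c\,x_0\ge\Big(\eta+\frac1n\sum_{i=2}^{n+1}\frac1{\xi_i}\Big)^{-1}.$$

*Proof.* One unit of energy arrives at time 0, and none later. Put
$$\delta=\frac1{(n+1)\gamma(\eta)},\qquad b_j=\frac\delta{\nu_j},\qquad t_1=0,\qquad t_{j+1}=t_j+\frac{b_j}\eta.$$
Packet $j$ has size $b_j$, arrives at $t_j$, and is addressed to the $j$th user of (8). Let $I_j$ be the input with only the first $j$ packets. The sizes grow by a factor of at least $1+\eta^{-2}$, so $t_j\le\eta b_j$.

On $I_j$, an offline sender can send each of the first $j-1$ packets at rate $\eta$. Each is finished when the next arrives, at a cost of at most $\delta\gamma(\eta)=1/(n+1)$. At least $(n+2-j)\delta$ energy remains, which pays for sending packet $j$ at rate $\xi_{n+2-j}$. Hence
$$T^{\rm opt}(I_j)\le b_j\big(\eta+1/\xi_{n+2-j}\big).$$

Run the policy on all these inputs with the same seed, and put $w_j=(T^{\rm on}(I_j)-t_j)/b_j$. Then
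$$\mathbb E\,w_j\le c\big(\eta+1/\xi_{n+2-j}\big). \tag{9}$$

Let $W_j$ be the energy that the policy spends during $[t_j,t_{j+1})$ on input $I_n$. Its runs on $I_j$ and $I_n$ agree before $t_{j+1}$. So if $w_j\le1/\eta$, it sends packet $j$ within a part of this interval of length $b_jw_j$. Jensen's inequality then gives $W_j\ge\delta\,w_j\,p(1/w_j)$.

The convex function $w\mapsto wp(1/w)$ lies above its tangent at $1/x_0$, which is
$$\psi(w)=\gamma(x_0)-x_0^2\,\gamma'(x_0)\,(w-1/x_0).$$
By (7) and $\gamma'\ge\gamma/2$, we have $\psi(w)\le0$ for $w\ge1/\eta$. Therefore $W_j\ge\delta\psi(w_j)$ whatever the value of $w_j$. Summing and taking expectations gives
$$n\delta\,\psi\Big(\frac1n\sum_j\mathbb E\,w_j\Big)\le a=n\delta\,\gamma(x_0)=n\delta\,\psi(1/x_0).$$
As $\psi$ is decreasing, $\frac1n\sum_j\mathbb E\,w_j\ge1/x_0$. Combining this with (9) proves the lemma. ∎

**Corollary 1.** *Take $\eta=(\ln n)^{-3}$ in Lemma 3. As $n\to\infty$ with $a$ and $M$ fixed,*
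$$c\ge M\Lambda(n)-(M-1)-o(1). \tag{10}$$
*For $M=1$, the bound $c\,x_0\ge\ln(n\ln n)-1-o(1)$ holds uniformly over $a\ge2$.*

*Proof.* Condition (7) holds for large $n$ because $x_0\ge\mathsf C(a)$. Since $p(r)\le Me^{x_0+(r-x_0)/M}$ for all $r\ge0$, we have
$$\xi_i\ge M\ln(i\,\xi_i/M)-(M-1)x_0.$$
As $\xi_i\ge\mathsf C(i)\to\infty$, this gives $\xi_i\ge M\ln i$ for large $i$. Substituting back, $\xi_i\ge M\ln(i\ln i)-(M-1)x_0$.

Put $A=M\ln(n\ln n)-(M-1)x_0$. Uniformly for $\eta n\le i\le n+1$, we get $\xi_i\ge A-M\ln(n/i)-o(1)$, where $\ln(n/i)=O(\ln\ln n)$. Hence
$$\frac1{\xi_i}\le\frac1A+\frac{M\ln(n/i)+o(1)}{A^2}.$$
The average of $\ln(n/i)$ tends to 1. The indices below $\eta n$ contribute at most $\eta=o(A^{-2})$ to the average of $1/\xi_i$. Lemma 3 therefore gives
$$c\,x_0\ge\Big(\frac1A+\frac{M+o(1)}{A^2}\Big)^{-1}=A-M-o(1).$$
For $M=1$, none of these estimates involves $x_0$, which proves the last claim. For fixed $a$, we have $x_0=\mathsf C(a)+O(\eta)$, and (10) follows. ∎

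## V. The LogCap Algorithm

LogCap is a cap policy for the scalar channel. It is silent while the harvested energy does not exceed the Shannon energy of the arrived data, a waiting rule also used in [6], [8]. Otherwise, each cap is a base rate $y$ plus a small multiple of the logarithm of a signal-to-noise ratio. That ratio is computed from the surplus, or from the recently harvested energy. The second option lets the sender catch up after a silence. No offline problem is solved.

The parameters are $c>2$, $y\ge1/(c-2)$ and $\epsilon\in(0,1]$. From them define
$$\beta=\frac1{c-1},\qquad \kappa=\frac{c^{\,c/(c-1)}}e,\qquad \theta=\frac\kappa{\phi((c-\epsilon)y)},\qquad \theta'=\frac\kappa{\phi((c-1)y)}.$$

> **Algorithm 1: LogCap.** At each time $t>0$:
>
> 1. If $U(t)\le0$, set all caps to zero.
> 2. Otherwise the algorithm is *active*. Put $F(t)=E(t)-E(\epsilon t/c)$ and $V(t)=\max\{\theta U(t),\,\theta'F(t)\}$, and set
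> $$\bar R_k(t)=y+\beta\ln^+\frac{V(t)}{tN_k},\qquad k=1,\dots,K.$$
> 3. Assign rates according to Definition 1.

We first bound the completion time and then the energy.

**Lemma 4.** *On every input, LogCap finishes by time $cT^{\rm opt}$.*

*Proof.* Let $r^*$ be a feasible schedule that finishes by time $T$. It suffices to verify (6). Fix $k$ and put $\sigma=U(T)/(TN_k)$. Integrating (3) gives $\int_0^T\sum_j\Delta_j\phi(R_j^*)\le U(T)$. Thus $U(T)>0$, and LogCap is active from $T$ on. Since $R_j^*\ge R_k^*$ for $j\le k$, we also have
$$\frac1T\int_0^T\phi(R_k^*)\,dt\le\sigma. \tag{11}$$

If LogCap is active throughout $[\epsilon T,T]$, put $\lambda=\epsilon$. Otherwise put $\lambda=1$. In the second case, $L(s)\ge E(s)$ for some $s\in[\epsilon T,T]$, so
$$U(T)\le E(T)-E(s)\le F(t)\quad\text{for } t\in[T,cT].$$
In both cases, LogCap is inactive for at most $\lambda T$ time in $[0,T]$, and $V(t)\ge\kappa U(T)/\phi((c-\lambda)y)$ on $[T,cT]$. Because $\beta\int_1^c\ln v\,dv=\ln\kappa$, it follows that
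$$\frac1T\int_T^{cT}\bar R_k\,dt\ge(c-1)y+\ln^+\frac\sigma{\phi((c-\lambda)y)}. \tag{12}$$

Put $q=Q_k(T)/T$. If $q\le(c-1)y$, then (12) gives (6). Otherwise let $m=q+(1-\lambda)y$, so that $m>(c-\lambda)y\ge y+1$. All caps are at least $y$ at active times, so (5) gives
$$q\le\lambda y+\frac1T\int_0^T(R_k^*-y)^+dt.$$
In other words, the mean of $\max\{R_k^*,y\}$ over $[0,T]$ is at least $m$.

The tangent to $\phi$ at $m$ is nonpositive at $y$, because $\phi'\ge\phi$ and $m-y\ge1$. Hence, for all $R\ge0$,
$$\phi(R)\ge\phi(m)+\phi'(m)\big(\max\{R,y\}-m\big).$$
Averaging over $[0,T]$, and then using (11) and $\phi'\ge\phi$, we obtain
$$\sigma\ge\phi(m)\ge\phi((c-\lambda)y)\,e^{\,q-(c-1)y}.$$
So $q$ is at most the right side of (12), and (6) holds. ∎

For $Y>0$, define
$$J(Y)=\frac{\beta e^Y}{1-\beta}-\beta\gamma(Y)=\beta Y\gamma'(Y)+\frac{\beta^2e^Y}{1-\beta}.$$

**Lemma 5.** *Let $G\ge1$ and $Y=y+\beta\ln G$. LogCap has energy factor*
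$$a_0=\gamma(Y)-\beta\gamma'(y)\Big(1-\frac1G\Big)+J(Y)\Big(\frac{\theta D}G+\theta'\ln\frac c\epsilon\Big). \tag{13}$$

*Proof.* For $v>0$ and $z\ge0$, put
$$g(v,z)=(v+\beta z)\big[\gamma(v+\beta z)-\gamma(v)\big]=e^v(e^{\beta z}-1)-\beta z\gamma(v).$$
Since $\gamma$ is increasing and convex, $g$ is nonnegative and nondecreasing in both arguments. From $e^R-1=R\gamma(R)$ we get
$$e^R-1\le R\gamma(v)+g(v,z)\quad\text{whenever } 0\le R\le v+\beta z. \tag{14}$$
Also, for $A\ge0$,
$$\int_0^\infty g\big(Y,\ln^+(A/s)\big)\,ds=A\int_0^\infty g(Y,z)e^{-z}dz=AJ(Y). \tag{15}$$

Fix a time $\tau$ and put $\mathcal E=E(\tau)$. If $\mathcal E=0$, nothing has been sent, so assume $\mathcal E>0$. Let $\ell(t)=\int_0^t\sum_k\Delta_kR_k$ be the Shannon energy of the data sent by time $t$. Then $\ell(t)\le L(t)$. At active times $t\le\tau$, we have $0<U(t)\le\mathcal E-\ell(t)$. As $\ell$ is continuous and grows only at active times, $u(t)=1-\ell(t)/\mathcal E$ stays in $[0,1]$ on $[0,\tau]$.

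With $F(t)=E(t)-E(\epsilon t/c)$ at all times, define
$$v(t)=y+\beta\ln^+(Gu(t)),\qquad z_k(t)=\ln^+\frac{\theta\mathcal E}{GtN_k},\qquad z_k'(t)=\ln^+\frac{\theta'F(t)}{tN_k}.$$
Then $y\le v(t)\le Y$. Since $\ln^+(AB)\le\ln^+A+\ln^+B$, we have $R_k\le v+\beta\max\{z_k,z_k'\}$. By (1) and (14), the power at time $t$ is at most
$$\gamma(v(t))\,\ell'(t)+\sum_k\Delta_k\,g(Y,z_k(t))+\sum_k\Delta_k\,g(Y,z_k'(t)).$$
We integrate the three terms over $[0,\tau]$.

For the first term, change variables to $u$. We have $\gamma(v)\le\gamma(Y)-\gamma'(y)(Y-v)$ and $Y-v=\beta\min\{\ln(1/u),\ln G\}$. So the integral is at most
$$\mathcal E\int_0^1\gamma\big(y+\beta\ln^+(Gu)\big)\,du\le\mathcal E\big[\gamma(Y)-\beta\gamma'(y)(1-1/G)\big].$$

For the second term, apply (15) to the time variable. The integral is at most
$$\sum_k\Delta_k\frac{\theta\mathcal E}{GN_k}J(Y)=\mathcal EJ(Y)\frac{\theta D}G.$$

For the third term, $g(Y,z_k')$ is a nonincreasing function of $N_k$. The sum over $k$ is therefore at most the integral over all noise levels, which by (15) equals $J(Y)\theta'F(t)/t$. A harvest at time $s$ counts in $F(t)$ only for $s\le t<cs/\epsilon$. Hence
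$$\int_0^\tau\frac{F(t)}t\,dt\le\mathcal E\ln\frac c\epsilon. \tag{16}$$
The three bounds add up to $a_0\mathcal E$. ∎

### Optimality of the LogCap algorithm

**Theorem 1.** *For fixed $a>1$, as $K\to\infty$,*
$$\rho(K,a)=\frac{\ln K+\ln\ln K-1}{\mathsf C(a)}+o(1).$$
*The upper bound is attained by LogCap.*

*Proof.* The lower bound is (10) with $M=1$ and $n=K$.

For the upper bound, put $x=\mathsf C(a)$ and fix $\delta>0$. We show that, for all large real $n$, ratio $\Lambda(n)+\delta/x$ is attained on every scalar channel with $D\le n$. Choose
$$c=\Lambda(n)+\delta/x,\qquad \epsilon=1/c,\qquad G=\ln n,\qquad y=x-\beta\ln G.$$
Then $Y=x$ and $y\to x$, so the parameters are admissible for large $n$. Moreover,
$$(c-\epsilon)y=cx-\ln G+o(1),\qquad \kappa\sim c/e,\qquad e^{cx}=e^{\delta-1}n\ln n.$$
It follows that
$$\frac{\theta n}G\to\frac{e^{-\delta}}x,\qquad \theta'\ln\frac c\epsilon=O\Big(\frac{G\ln c}n\Big)\to0,\qquad J(x)\sim\beta x\gamma'(x).$$
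Substituting into (13) gives
$$a_0\le a-\beta\gamma'(x)\big(1-e^{-\delta}-o(1)\big)<a.$$
By Lemma 4, the ratio is at most $c$. Take $n=K$ and let $\delta\to0$. ∎

The next result shows that on a particular channel the ratio is governed by $D$.

**Theorem 2.** *Fix $a>1$. Uniformly over scalar channels $\mathcal H$, as their effective number of users $D$ tends to infinity,*
$$\Lambda(D)-O(\ln\ln\ln D)\le\rho(\mathcal H,a)\le\Lambda(D)+o(1).$$

*Proof.* The upper bound is the case $n=D$ of the preceding proof.

For the lower bound, put $\Gamma=1+(\ln D)^6$. Select user 1, and then repeatedly select the first user whose noise level is at least $\Gamma$ times the last selected level. A selected user, together with the unselected users up to the next selection, contributes at most $1+\ln\Gamma$ to $D$. Hence at least $n=\lceil D/(1+\ln\Gamma)\rceil$ users are selected.

For large $D$ we have $n\le D$, so any $n$ of these users satisfy (8) with $M=1$ and $\eta=(\ln n)^{-3}$. Now (10) applies, and $\Lambda(n)=\Lambda(D)-O(\ln\ln\ln D)$. ∎

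We next fix the ratio and ask how much energy it takes.

**Theorem 3.** *For every fixed $c>1$, as $K\to\infty$,*
$$\alpha(K,c)=\Theta\big(K^{1/c}(\ln K)^{1/c-1}\big),$$
*with implied constants depending only on $c$.*

*Proof.* Put $y=\ln(K\ln K)/c$. The claim is that $\alpha(K,c)=\Theta(e^y/y)$.

For the lower bound, use Corollary 1 with $M=1$ and $n=K$. The channel (8) then does not depend on $a$. Replacing $a$ by $\max\{a,2\}$ if necessary, we get $x_0\ge y-O(1)$. By (7), $a=(1-o(1))\gamma(x_0)=\Omega(e^y/y)$. This tends to infinity, so the replacement has no effect for large $K$.

For the upper bound with $c>2$, run LogCap with this $y$ and $\epsilon=1/y$, and take $G=1$ in (13). Then
$$J(y)=O(e^y),\qquad \theta D=O(1/\ln K),\qquad \theta'\ln(c/\epsilon)=O\big(e^{-(c-1)y}\ln y\big).$$
Hence $a_0=O(e^y/y)$. The range $1<c\le2$ needs different caps and is treated in the Appendix. ∎

With several antennas, the scalar algorithm remains optimal in the worst case, up to an additive constant.

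**Theorem 4.** *For fixed $a>1$ and $M\ge1$, as $K\to\infty$,*
$$M\Lambda(K)-(M-1)-o(1)\le\rho_M(K,a)\le M\Lambda(K)+o(1).$$
*The lower bound uses receivers with $M$ antennas.*

*Proof.* The lower bound is (10) with $n=K$.

For the upper bound, let $P_{\mathcal H}$ be the power function of the given channel. Let $P$ be that of the scalar channel with $N_k=\|H_k\|^{-2}$, where $\|\cdot\|$ is the spectral norm. The scalar channel is also described by (4), with right side $\ln(1+\sum_{k\in S}p_k/N_k)$ and powers $p_k\ge0$. Every positive semidefinite $M\times M$ matrix $A$ satisfies
$$\ln(1+\operatorname{tr}A)\le\ln\det(I+A)\le M\ln(1+\operatorname{tr}A/M).$$
Also $\operatorname{tr}(H_k^\dagger\Sigma_kH_k)\le\operatorname{tr}\Sigma_k/N_k$, with equality when $\Sigma_k$ is supported on a top singular direction. Therefore
$$M\,P(r/M)\le P_{\mathcal H}(r)\le P(r).$$

By the first inequality, if $r^*(t)$ is feasible on $\mathcal H$, then $r^*(t/M)/M$ is feasible on the scalar channel. So the scalar optimum is at most $M$ times the optimum on $\mathcal H$. By the second inequality, the rates that LogCap chooses for the scalar channel can be used on $\mathcal H$ with no more energy. Theorem 1 completes the proof. ∎

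Finally, extra energy can be replaced by a condition on the input. Say that an input has *margin* $a$ if $E(T^{\rm opt})\ge aL(T^{\rm opt})$.

**Corollary 2.** *Fix $a>1$. Require energy factor 1, and measure the competitive ratio only on inputs with margin $a$. The optimal ratio, in the worst case over scalar $K$-user channels, is $\Lambda(K)+O(1)$.*

*Proof.* For the lower bound, give the inputs $I_j$ of Lemma 3 initial energy $a$ instead of 1. They then have margin $a$, their optima do not increase, and the policy still has $a$ units to spend. The proofs of Lemma 3 and Corollary 1 apply unchanged.

For the upper bound, modify LogCap to be active exactly when $aL(t)\le E(t)$, and use $V(t)=\theta'E(t)$. On an input with margin $a$, it is active from $T^{\rm opt}$ on. The proof of Lemma 4 then applies with $\lambda=1$.

On every input, $\ell(\tau)\le E(\tau)/a$. So (14) and (15), with $v=Y=y$, give the energy factor $\gamma(y)/a+J(y)\theta'K$. Put $x=\mathsf C(a)$, and choose $c$ and $y$ by $(c-1)x=\ln(2aK\ln K)$ and $y=x-\beta$. Then $\theta'K\to1/(2ax)$, and the factor equals
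$$1-\frac{\beta\gamma'(x)}a\Big(\frac12+o(1)\Big),$$
which is less than 1 for large $K$. ∎

## VI. Numerical Example

Let $a=2$, an advantage of about 3 dB. Then $\mathsf C(2)\approx1.256$. By Theorem 1, doubling a large $K$ adds about $0.55$ to the worst-case ratio.

Lemmas 4 and 5 also give guarantees that are not asymptotic. Consider any number of users whose path losses lie within 60 dB of one another. By (2), $D\le14.82$. Take $c=5$, $y=1.05$, $\epsilon=0.1$ and $G=1$. Then
$$\gamma(y)<1.770,\qquad J(y)<0.511,\qquad \theta<0.0167,\qquad \theta'<0.0448,$$
and (13) gives $a_0<1.99$. On every such channel, LogCap with twice the energy finishes within $5T^{\rm opt}$ on every input.

## VII. Conclusion

This paper treated the online form of the broadcast scheduling problem of [5], with no knowledge of future energy or data. When the total amount of data is known, ratio 2 is attainable for any number of users. When it is not, a fixed factor of extra energy yields a worst-case ratio of $\Lambda(K)+o(1)$, and a fixed ratio requires an energy factor polynomial in $K$. The cause is that each new scale of channel gain lets the input force one more hurried transmission from the same battery.

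The additive gap of $M-1$ in Theorem 4 remains open, as does the energy factor needed for a fixed ratio with several antennas. Finite batteries and time-varying gains are outside the model considered here.

## VIII. Appendix

### Proof of the upper bound in Theorem 3 for $1<c\le2$

For these ratios, the policy must keep serving its strongest users even when the energy does not yet cover all the arrived data. Constants in $O(\cdot)$ depend only on $c$. Take $K$ large enough that $y=\ln(K\ln K)/c\ge1$, and put
$$d=c-1,\qquad \mu=\frac1{1-d^2/2},\qquad z_0=cy-\frac y\mu=yd\Big(1+\frac d2\Big),\qquad y_1=\frac3{d^2}.$$
Define three nondecreasing functions of $z\ge0$:
$$h(z)=\begin{cases}\mu(z-z_0)^+,& z\le cy,\\ z/c,& z\ge cy,\end{cases}$$
$$h_1(z)=y_1+\max\{y,z/c\},\qquad h_2(z)=y_1+\frac{\min\{z,z_0\}}d+\frac z2.$$
Note that $z/c-y\le h(z)\le h_1(z)$. Since $\mu>1$, we also have $z-h(z)\le\min\{z,z_0\}$ for $z\le cy$.

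Let $\zeta_k(t)=\ln^+\big(cE(t)/(tN_k)\big)$ and $F(t)=E(t)-E(t/(cy))$. Use the cap policy with
$$\bar R_k=\begin{cases}h(\zeta_k),& L>2E,\\ h_1(\zeta_k),& L\le2E\ \text{ and }\ E>2F,\\ \max\{h_1(\zeta_k),h_2(\zeta_k)\},& L\le2E\ \text{ and }\ E\le2F.\end{cases}$$

*Completion time.* Let $r^*$ be a feasible schedule that finishes by $T$, with power $P^*(t)$. Put
$$w(t)=T\,P^*(t)\,E(t)^{d/2-1}E(T)^{-d/2},$$
with $w(t)=0$ when $E(t)=0$. Since $E(t)\ge\int_0^tP^*$ and $d/2<1$, integration gives $\int_0^Tw\le2T/d$.

Fix $k$ and put $Z=\ln^+\big(E(T)/(TN_k)\big)$. For $j\ge k$ and $t\le T$, put $z=\ln^+\big(E(t)/(TN_j)\big)$, so that $z\le\min\{Z,\zeta_j(t)\}$. By (1), for almost every $t$,
$$e^{R_j^*}-1\le P^*/N_j\le w\,e^{(1-d/2)z+dZ/2}.$$
Therefore $R_j^*\le(1-d/2)z+dZ/2+w$. Since $c\le2$, we have $1-d/2-1/c\ge0$, and so
$$R_j^*-z/c\le dZ/c+w. \tag{17}$$
On $[T,cT]$, we have $L\le E$ and $\zeta_k\ge Z$. There are two cases.

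(i) Suppose $L\le2E$ throughout $[T/y,T]$. Then $\bar R_j\ge z/c$ on that interval, and $\bar R_j\ge z/c-y$ before it. By (5) and (17),
$$Q_k(T)\le T\Big(\frac{dZ}c+\frac2d+1\Big)\le dT\,h_1(Z)\le\int_T^{cT}\bar R_k.$$

(ii) Suppose $L(s)>2E(s)$ for some $s\in[T/y,T]$. For $t\in[T,cT]$, we have $E(t)\ge L(s)>2E(t/(cy))$. Thus $E(t)\le2F(t)$, and $\bar R_k(t)\ge\max\{h_1(Z),h_2(Z)\}$.

On $[0,T]$, we have $\bar R_j\ge h(z)$. If $z\ge cy$, then (17) bounds $R_j^*-\bar R_j$. If $z\le cy$, then
$$R_j^*-\bar R_j\le\min\{Z,z_0\}+dZ/2+w.$$
Hence (5) gives $Q_k(T)\le dT\max\{h_1(Z),h_2(Z)\}\le\int_T^{cT}\bar R_k$.

So (6) holds in both cases, and the policy is $c$-competitive.

*Energy.* Fix $\tau$ and put $\mathcal E=E(\tau)$. Going through the possible values of the cap shows that
$$e^{R_k}-1\le\gamma(y+y_1)R_k\mathbf 1_{\{L\le2E\}}+e^{y_1+h(\zeta_k)}\mathbf 1_{\{\zeta_k>z_0\}}+e^{h_2(\zeta_k)}\mathbf 1_{\{\zeta_k>0,\ E\le2F\}}.$$
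Multiply by $\Delta_k$, sum over $k$, and integrate over $[0,\tau]$.

Whenever $L\le2E$, the data already sent has Shannon energy at most $2\mathcal E$. So the first term contributes at most $2\mathcal E\gamma(y+y_1)=O(\mathcal Ee^y/y)$.

The second term can only grow if $E(t)$ is replaced by $\mathcal E$. The substitution $t=c\mathcal Ee^{-z}/N_k$ then bounds its contribution by
$$c\,\mathcal E\,D\,e^{y_1}\int_{z_0}^\infty e^{h(z)-z}dz.$$
On this range, $h(z)-z$ has slope $\mu-1>0$ up to $cy$ and slope $-d/c$ afterwards. Its maximum is $y-cy$. The contribution is therefore $O(\mathcal EKe^{y-cy})=O(\mathcal Ee^y/y)$.

In the third term, bound the sum over $k$ by an integral over noise levels, as in Lemma 5. Using $E\le2F$, the sum is at most
$$\frac{2cF(t)}t\int_0^\infty e^{h_2(z)-z}dz.$$
The function $h_2(z)-z$ has slope $1/d-1/2\ge1/2$ up to $z_0$ and slope $-1/2$ afterwards. Its maximum is $y_1+(1-d^2/4)y$. By (16) with $\epsilon=1/y$, the contribution is
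$$O\big(\mathcal E\,e^{(1-d^2/4)y}\ln(cy)\big)=O(\mathcal Ee^y/y).$$

The energy factor is thus $O(e^y/y)$, as claimed. ∎
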